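# Almost Sure Convergence of the Subgradient-Type Extrapolation Cyclic Method with Uniformly Integrable Errors, and Exact Conditions for Monotone Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the method of Promsinchai and Nimana for a solvable, strongly monotone equilibrium problem in a real Hilbert space, constrained by cutters that satisfy the demi-closedness principle. Their theorem needs exact subgradients, boundedness of these subgradients on bounded sets, and square-summable steps. We remove all three requirements. Suppose that the steps $\lambda_n$ and the subgradient weights $\alpha_n$ tend to zero and that $\sum\alpha_n\lambda_n=\infty$. With exact subgradients and full sweeps, this already gives strong convergence. With unbiased, conditionally uniformly integrable errors, strong convergence holds almost surely if $\sum\alpha_ne^{-\gamma/\lambda_n}<\infty$ for some $\gamma>0$. If the errors are conditionally dominated by one integrable random variable, then $\sup\lambda_n\log(n\alpha_n)<\infty$ suffices. In both stochastic cases, the cutters may be sampled from a countable family. For nonincreasing parameter sequences, each of the three criteria is also necessary for convergence on its class of problems.

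**Keywords:** almost sure convergence; cutter; equilibrium problem; fixed point; heavy-tailed error; step size

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and the index set $I$ is $\{1,\dots,N\}$ or $\mathbb N$. Our subject is the following problem.

**Problem 1 (BEP).** *Given cutters $T_i:\mathcal H\to\mathcal H$, $i\in I$, with $C:=\bigcap_{i\in I}\operatorname{Fix}T_i\ne\emptyset$, and a bifunction $f:\mathcal H\times\mathcal H\to\mathbb R$ that vanishes on the diagonal, find $x^*\in C$ such that*
$$f(x^*,y)\ge0\qquad\text{for all }y\in C.$$

This format contains convex minimization, variational inequalities and Nash games [1]. For Lipschitz continuous, strongly monotone variational inequalities over fixed-point sets, the standard tool is the hybrid steepest descent method; see Yamada and Ogura [2] and Cegielski, Reich and Zalas [3]. In Euclidean space, Cegielski, Gibali, Reich and Zalas [4] used normalized steps to treat continuous operators under an angle condition at infinity. More recently, Barros et al. [5] obtained rates for Halpern iterations under Hölder error bounds, and Díaz Millán [6] treated set-valued monotone operators by means of a Slater point and a gap oracle.

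Subgradient schemes for bifunctions over fixed-point sets were developed by Iiduka and Yamada [7] and by Thuy and Hai [8]. Promsinchai and Nimana [9] joined the latter scheme to the extrapolated cyclic operator $T_\sigma$ of Cegielski and Censor [10]. Their iteration is
$$x^{n+1}=x^n-\frac{\lambda_nd^n}{\max\{\mu,\|d^n\|\}},\qquad d^n=x^n-T_\sigma x^n+\alpha_nw^n,\tag{1}$$
where $w^n$ is a subgradient of $f(x^n,\cdot)$ at $x^n$. They proved strong convergence for a strongly monotone $f$ and finitely many cutters satisfying the demi-closedness principle [9] (Theorem 1). That theorem assumes that the subgradients are bounded on bounded sets, that $\sum\lambda_n^2<\infty$, and that
$$\alpha_n\to0,\qquad\lambda_n\to0,\qquad\sum_{n=1}^\infty\alpha_n\lambda_n=\infty.\tag{S}$$

Often only samples of the subgradients and of the constraints are available. Wang and Bertsekas [11] and Iusem, Jofré and Thompson [12] proved almost sure convergence of incremental methods in this situation. They work in finite dimension, with finite variance and a regularity condition on the constraints. Clipping is a known remedy for rapidly growing subgradients [13] and for errors that have only a moment of order $p>1$ [14,15]. For symmetric errors in smooth unconstrained minimization, a first moment is enough [16]. For sub-Gaussian errors, it is classical that square summability can be replaced by an exponential summability condition [17] (Proposition 4.4).

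Our starting point is that the denominator in (1) already clips the subgradient, at a level of order $\mu/\alpha_n\to\infty$. We show that this lets the unchanged iteration tolerate unbiased errors with no symmetry and no moment above the first. Besides (S), the relevant conditions are
$$\sum_{n=1}^\infty\alpha_ne^{-\gamma/\lambda_n}<\infty\quad\text{for some }\gamma>0\tag{SU}$$
for conditionally uniformly integrable errors, and
$$\sup_{n\ge1}\lambda_n\log(n\alpha_n)<\infty\tag{SD}$$
for errors conditionally dominated by an integrable variable, such as independent, identically distributed (i.i.d.) integrable errors. In the exact setting of [9], condition (S) alone suffices. We keep strong monotonicity and demi-closedness, but need neither bounded subgradients nor an error bound for the constraints. Among nonincreasing parameter sequences, none of the three criteria can be weakened. We are not aware of an earlier result of this kind for **BEP**.

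Section 2 contains the tools, including a martingale lemma. The algorithm and the convergence theorem are in Section 3. Section 4 gives the examples that prove necessity, and Section 5 concludes.

## 2. Preliminaries

We refer to [18,19] for background. Strong and weak convergence are written $\to$ and $\rightharpoonup$. Random vectors are strongly measurable, and relations between random variables hold almost surely.

**Definition 1** ([18])**.** *An operator $T:\mathcal H\to\mathcal H$ with $\operatorname{Fix}T\neq\emptyset$*

*(i) is a cutter if $\langle x-Tx,z-Tx\rangle\le0$ for all $x\in\mathcal H$ and $z\in\operatorname{Fix}T$;*

*(ii) satisfies the demi-closedness (DC) principle if $u^k\rightharpoonup u$ and $Tu^k-u^k\to0$ imply $u\in\operatorname{Fix}T$.*

The fixed-point set of a cutter is closed and convex.

Fix $m\in\mathbb N$. A *sweep* is a list $J=(i_1,\dots,i_p)$ of elements of $I$ with $1\le p\le m$. For such a list, put $S_0:=Id$, $S_k:=T_{i_k}\cdots T_{i_1}$ and $C_J:=\bigcap_{k=1}^p\operatorname{Fix}T_{i_k}$. It is known that $\operatorname{Fix}S_p=C_J$. Define
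$$\sigma_J(x):=\frac{\sum_{k=1}^p\langle S_px-S_{k-1}x,S_kx-S_{k-1}x\rangle}{\|S_px-x\|^2}\quad(x\notin C_J),$$
let $\sigma_J:=1$ on $C_J$, and set $G_Jx:=\sigma_J(x)(x-S_px)$.

**Lemma 1** ([10]; [18] (Section 4.10))**.** *The operator $Id-G_J$ is a cutter with fixed-point set $C_J$, and for $x\notin C_J$,*
$$\sigma_J(x)\ge\frac{\sum_{k=1}^p\|S_kx-S_{k-1}x\|^2}{2\|S_px-x\|^2}\ge\frac1{2p}.$$

Multiplying the two lower bounds gives $\sum_k\|S_kx-S_{k-1}x\|^2\le4p\|G_Jx\|^2$. Hence, for $x\in\mathcal H$ and $z\in C$,
$$\langle G_Jx,x-z\rangle\ge\|G_Jx\|^2,\qquad\sum_{k=1}^p\|S_kx-S_{k-1}x\|\le2m\|G_Jx\|.\tag{2}$$

If $f(x,\cdot)$ is convex and lower semicontinuous, then it is continuous, because it is finite on $\mathcal H$. The *diagonal subdifferential* $\partial_2f(x,x):=\partial f(x,\cdot)(x)$ is then nonempty.

**Lemma 2** ([20])**.** *A set-valued monotone operator with domain $\mathcal H$ is bounded on some neighborhood of each point.*

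The last lemma of this section gives a noise condition of Kushner–Clark type [21]. Its proof applies the usual exponential supermartingale [22] on blocks, as in [17], with an exponent adapted to each block.

**Lemma 3.** *Let positive sequences $\{\alpha_n\}$ and $\{\lambda_n\}$ satisfy (S), and let numbers $\nu_n\ge0$ satisfy*
$$\nu_n/\alpha_n\to0,\qquad\sum_{n=1}^\infty\nu_ne^{-\gamma/\lambda_n}<\infty\quad\text{for some }\gamma>0.\tag{3}$$
*Let $\{\mathcal F_n\}$ be a filtration, and let $Z_n$ be $\mathcal F_{n+1}$-measurable with $\mathbb E[Z_n|\mathcal F_n]=0$, $|Z_n|\le M$ and $\mathbb E[Z_n^2|\mathcal F_n]\le M\nu_n$ for a constant $M\ge1$. Then, for every $c>0$, almost surely*
$$\limsup_{k\to\infty}\ \sup_{l\ge k}\ \sum_{n=k}^l\lambda_n(Z_n-c\alpha_n)\le0.$$

**Proof.** After dividing $Z_n$ and $c$ by $M$, we may take $M=1$. Partition $\mathbb N$ into consecutive blocks $B_j$, each as short as possible subject to $\sum_{n\in B_j}\alpha_n\lambda_n\ge1$. This sum is at most $2$ for large $j$. Put
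$$D_j:=\max_{l\in B_j}\Big|\sum_{n\in B_j,\,n\le l}\lambda_nZ_n\Big|,\qquad p_j:=\frac1{j^2}+\sum_{n\in B_j}\nu_ne^{-\gamma/\lambda_n},\qquad L_j:=\log\frac1{p_j}.$$
Then $\sum p_j<\infty$ and $L_j\to\infty$.

Fix $\varepsilon>0$. For large $j$, let $s:=L_j/\varepsilon$ and $\psi(t):=e^t-1-t$. We have $e^{tz}\le1+tz+z^2\psi(t)$ for $t\ge0$ and $|z|\le1$. Thus, for either sign, the exponentials of the partial sums of $\pm s\lambda_nZ_n-\nu_n\psi(s\lambda_n)$ over $B_j$ form a nonnegative supermartingale. The maximal inequality gives
$$\mathbb P(D_j\ge2\varepsilon)\le2\exp\Big(-2L_j+\sum_{n\in B_j}\nu_n\psi(s\lambda_n)\Big).\tag{4}$$

We split the last sum. If $\lambda_n\le2\gamma/L_j$, then $s\lambda_n\le2\gamma/\varepsilon$. Since $\psi(t)\le te^t$, for large $j$ these indices contribute at most
$$\frac{2L_j}{\varepsilon}e^{2\gamma/\varepsilon}\max_{n\in B_j}\frac{\nu_n}{\alpha_n}\le L_j.$$
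For the other indices, $\gamma/\lambda_n<L_j/2$. Also $s\lambda_n\le L_j/2$ once $\lambda_n\le\varepsilon/2$. Therefore $\psi(s\lambda_n)\le e^{s\lambda_n}\le e^{-\gamma/\lambda_n}/p_j$, and these indices contribute at most $1$.

Hence the probability in (4) is at most $2e\,p_j$ for large $j$. By the Borel–Cantelli lemma, $D_j\to0$ almost surely.

Finally, an interval $[k,l]$ consists of complete blocks and at most two partial blocks. A complete block contributes at most $D_j-c$ to the sum in the statement, and a partial block contributes at most $2D_j$. The assertion follows. □

## 3. Algorithm and Its Convergence Result

We now allow an error in the subgradient and a choice of sweep in (1).

---

**Algorithm 1:** Extrapolation cyclic method with sampled data

**Initialization:** Take $x^1\in\mathcal H$, $\mu>0$ and positive sequences $\{\alpha_n\}$ and $\{\lambda_n\}$, all deterministic.

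**Step 1.** Select a sweep $J_n$ and compute $g^n:=G_{J_n}x^n$.

**Step 2.** Observe $w^n+\xi^n$, where $w^n\in\partial_2f(x^n,x^n)$ and $\xi^n$ is an error. Set
$$d^n:=g^n+\alpha_n(w^n+\xi^n),\qquad\eta_n:=\max\{\mu,\|d^n\|\},\qquad x^{n+1}:=x^n-\frac{\lambda_n}{\eta_n}d^n.$$
Increase $n$ by one and return to Step 1.

---

**Remark 1.** By the *exact case* we mean that $I=\{1,\dots,m\}$, $J_n=(1,\dots,m)$ and $\xi^n=0$ for all $n$. This is precisely Algorithm 1 of [9]. In all cases, $\|x^{n+1}-x^n\|\le\lambda_n$, so each $x^n$ is a bounded random vector.

The history of the method is described by $\sigma$-algebras $\mathcal F_1\subset\mathcal G_1\subset\mathcal F_2\subset\mathcal G_2\subset\cdots$. We assume that $x^n$ and all the vectors $G_Jx^n$ are $\mathcal F_n$-measurable, that $J_n$ and $w^n$ are $\mathcal G_n$-measurable, and that $\xi^n$ is $\mathcal F_{n+1}$-measurable.

**Assumption 1.**

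*(A1) **BEP** has a solution $x^*$, and there is $\rho>0$ with $f(x,y)+f(y,x)\le-\rho\|x-y\|^2$ for all $x,y\in\mathcal H$.*

*(A2) Each $f(x,\cdot)$ is convex and lower semicontinuous.*

*(A3) Each $T_i$ satisfies the DC principle, and there are numbers $\pi_i>0$ with $\mathbb P(i\in J_n|\mathcal F_n)\ge\pi_i$ for all $i$ and $n$.*

*(A4) The errors are integrable, and $\mathbb E[\xi^n|\mathcal G_n]=0$.*

We consider two classes of errors.

**(U)** There is a nonincreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(t)\to0$ as $t\to\infty$ such that, for all $n$ and $t$,
$$\mathbb E\big[\|\xi^n\|\mathbf 1_{\{\|\xi^n\|>t\}}\,\big|\,\mathcal G_n\big]\le\omega(t).$$

**(D)** There is an integrable random variable $\zeta\ge0$ such that, for all $n$ and $t$,
$$\mathbb P(\|\xi^n\|>t\,|\,\mathcal G_n)\le\mathbb P(\zeta>t).$$

**Remark 2.** (i) Solvability is also taken as given in [9]. Uniqueness follows from strong monotonicity.

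(ii) The sampling condition in (A3) is of the kind used in [11]. It holds in the exact case. It also holds when each iteration uses a single cutter, drawn independently from a fixed distribution that charges every index.

(iii) Under (D), $\mathbb E[\phi(\|\xi^n\|)|\mathcal G_n]\le\mathbb E\phi(\zeta)$ for every nondecreasing $\phi\ge0$. In particular, (D) implies (U).

Assumption 1 is in force for the rest of this section. Since $x^*$ minimizes the continuous convex function $f(x^*,\cdot)$ over $C$, we can fix $w^*\in\partial_2f(x^*,x^*)$ such that
$$h(z):=\langle w^*,x^*-z\rangle\le0\qquad\text{for all }z\in C.\tag{5}$$
We use the same formula to define $h$ on all of $\mathcal H$.

The first lemma replaces boundedness of the subgradients. It uses a classical test-point argument for monotone operators; compare [20].

**Lemma 4.** *There is $K>0$ such that, for all $x\in\mathcal H$ and $w\in\partial_2f(x,x)$, the number $q:=\langle w-w^*,x-x^*\rangle$ satisfies*
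$$q\ge\rho\|x-x^*\|^2\qquad\text{and}\qquad\|w\|\le K(1+q).$$

**Proof.** For $w'\in\partial_2f(y,y)$, add the inequalities $\langle w,y-x\rangle\le f(x,y)$ and $\langle w',x-y\rangle\le f(y,x)$. By (A1), $\langle w-w',x-y\rangle\ge\rho\|x-y\|^2$. This proves the first claim.

By Lemma 2, there are $r,L>0$ such that all diagonal subgradients on the closed ball of radius $r$ about $x^*$ have norm at most $L$. For $w\ne0$, take $y:=x^*+rw/\|w\|$. Monotonicity gives $\langle w,x-y\rangle\ge-L(\|x-x^*\|+r)$. Since $\|w^*\|\le L$, we obtain
$$r\|w\|\le q+2L\|x-x^*\|+Lr\le2q+L^2/\rho+Lr.\qquad\square$$

The next lemma shows that the sweeps detect violations of (5) uniformly on bounded sets.

**Lemma 5.** *For all $R,\varepsilon>0$, there are $\delta,\pi>0$ such that, for every $n$,*
$$\mathbb P(\|g^n\|\ge\delta\,|\,\mathcal F_n)\ge\pi\quad\text{on the event }\{\|x^n-x^*\|\le R,\ h(x^n)\ge\varepsilon\}.$$

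**Proof.** Let $X:=\{x:\|x-x^*\|\le R,\ h(x)\ge\varepsilon\}$. We claim that there is $k\in\mathbb N$ with the following property: for each $x\in X$, some index $i\le k$ satisfies $\|G_Jx\|\ge1/k$ for every sweep $J$ containing $i$.

Otherwise, choose for each $k$ a point $u^k\in X$ at which this fails. Let $u\in X$ be a weak cluster point of $\{u^k\}$, and fix $i\in I$. For $k\ge i$, some sweep $J$ containing $i$ has $\|G_Ju^k\|<1/k$. Let $z^k$ be a point at which $T_i$ is applied during this sweep. By (2),
$$\|z^k-u^k\|+\|T_iz^k-z^k\|\le2m/k.$$
The DC principle yields $u\in\operatorname{Fix}T_i$. Thus $u\in C\cap X$, which contradicts (5).

The lemma now follows from (A3), with $\delta:=1/k$ and $\pi:=\min\{\pi_i:i\in I,\ i\le k\}$. □

To state the main estimate, put $e^n:=x^n-x^*$, $a_n:=\|e^n\|^2$ and
$$\nu_n:=\alpha_n^2+\operatorname{ess\,sup}\mathbb E\big[\min\{1,\alpha_n^2\|\xi^n\|^2\}\,\big|\,\mathcal G_n\big].\tag{6}$$

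**Lemma 6.** *Suppose that (S) and (U) hold, and let $\varepsilon\in(0,1)$. There are constants $c>0$, $M\ge1$ and $n_0$, and bounded $\mathcal F_{n+1}$-measurable variables $Z_n$ with $\mathbb E[Z_n|\mathcal F_n]=0$, such that for $n\ge n_0$,*
$$a_{n+1}\le a_n-c\alpha_n\lambda_n+\lambda_nZ_n\qquad\text{on }\{a_n\ge\varepsilon\},\tag{7}$$
$$|Z_n|\le M,\quad\mathbb E[Z_n^2|\mathcal F_n]\le M\nu_n\qquad\text{on }\{a_n\le1\}.\tag{8}$$
*In the exact case, $Z_n=0$.*

**Proof.** All constants below, and all thresholds implicit in "for large $n$", are deterministic. Define the $\mathcal G_n$-measurable quantities
$$v^n:=g^n+\alpha_nw^n,\qquad\theta_n:=\max\{\mu,\|v^n\|\},$$
$$q_n:=\langle w^n-w^*,e^n\rangle,\qquad Q_n:=\|g^n\|^2+\alpha_nq_n.$$
The error changes the normalized direction by $y^n:=d^n/\eta_n-v^n/\theta_n$. Direct calculation gives
$$\theta_ny^n=\alpha_n\xi^n+(\theta_n-\eta_n)\frac{d^n}{\eta_n},\qquad|\theta_n-\eta_n|\le\alpha_n\|\xi^n\|.\tag{9}$$
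In particular,
$$\|y^n\|\le2\min\{1,\alpha_n\|\xi^n\|/\theta_n\}.\tag{10}$$
Put $Y_n:=-2\langle y^n,e^n\rangle+2\lambda_n\|y^n\|^2$ and $Z_n':=Y_n-\mathbb E[Y_n|\mathcal G_n]$. We have $e^{n+1}=e^n-\lambda_n(v^n/\theta_n+y^n)$, and (2) gives $\langle v^n,e^n\rangle\ge Q_n-\alpha_nh(x^n)$. Hence
$$a_{n+1}\le a_n-\frac{2\lambda_n}{\theta_n}\big(Q_n-\alpha_nh(x^n)\big)+\frac{2\lambda_n^2\|v^n\|^2}{\theta_n^2}+\lambda_n\mathbb E[Y_n|\mathcal G_n]+\lambda_nZ_n'.\tag{11}$$
In Steps 1–3 we work on $\{a_n\ge\varepsilon\}$, where $q_n\ge\rho\varepsilon$.

*Step 1: the second-order terms.* By Lemma 4, $\|w^n\|\le K(1+1/(\rho\varepsilon))q_n$. Distinguishing whether $\|g^n\|\ge\alpha_n\|w^n\|$ or not, we find a constant $K_1>0$ with
$$\frac{\|v^n\|^2}{\theta_n}=\min\Big\{\frac{\|v^n\|^2}\mu,\|v^n\|\Big\}\le\frac4\mu\|g^n\|^2+2\alpha_n\|w^n\|\le K_1Q_n.\tag{12}$$
By (10) and $Q_n\ge\rho\varepsilon\alpha_n$, we can enlarge $K_1$ so that also
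$$\theta_n\mathbb E[\|y^n\|^2|\mathcal G_n]\le4\alpha_n\omega(0)\le K_1Q_n.\tag{13}$$

*Step 2: the bias caused by the normalization.* If $\|v^n\|\le\mu/2$ and $\alpha_n\|\xi^n\|\le\mu/2$, then $\theta_n=\eta_n$. Thus (9) and (A4) give
$$\theta_n\|\mathbb E[y^n|\mathcal G_n]\|\le\alpha_nb_n,\qquad b_n:=\begin{cases}\omega(\mu/(2\alpha_n)),&\|v^n\|\le\mu/2,\\ \omega(0),&\text{otherwise}.\end{cases}$$
Let $R:=1+4(\omega(0)+\|w^*\|)/\rho$. We claim that, for large $n$,
$$\alpha_nb_n\|e^n\|\le Q_n/4.\tag{14}$$
There are three cases.

- If $\|e^n\|>R$, then $b_n\|e^n\|\le\rho a_n/4\le q_n/4$.
- If $\|e^n\|\le R$ and $\|v^n\|\le\mu/2$, then $b_nR\le\rho\varepsilon/4\le q_n/4$ for large $n$.
- If $\|e^n\|\le R$ and $\|v^n\|>\mu/2$, then $Q_n\ge\mu/(4K_1)$ by (12), while $\alpha_n\omega(0)R\to0$.

This proves (14). Insert (12)–(14) into (11). Once $8K_1\lambda_n\le1$, we get
$$a_{n+1}\le a_n-\lambda_nW_n+\lambda_nZ_n',\qquad W_n:=\frac{Q_n-2\alpha_nh(x^n)}{\theta_n}.\tag{15}$$

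*Step 3: a lower bound for $W_n$.* By (12), $\theta_n\le\mu+K_1Q_n$. Hence $Q_n/\theta_n\ge\phi(Q_n)$, where $\phi(t):=t/(\mu+K_1t)$ is increasing. With $c:=\rho\varepsilon/(4\mu)$, it follows that for large $n$,
$$Q_n/\theta_n\ge\phi(\rho\varepsilon\alpha_n)\ge2c\alpha_n.$$
Consider the event
$$\Omega_n:=\{\|e^n\|\le R,\ h(x^n)\ge\rho\varepsilon/4\}\in\mathcal F_n.$$
Outside $\Omega_n$ we have $h(x^n)\le q_n/4$, so $W_n\ge Q_n/(2\theta_n)\ge c\alpha_n$.

To treat $\Omega_n$, take $\delta$ and $\pi$ from Lemma 5 for $R$ and $\rho\varepsilon/4$. Put
$$\chi_n:=\mathbf 1_{\{\|g^n\|\ge\delta\}},\qquad K_2:=2\|w^*\|R/\mu,\qquad K_3:=(K_2+c)/\pi.$$
For large $n$ we have $\phi(\delta^2)\ge K_3\alpha_n$. Therefore, on $\Omega_n$,
$$W_n\ge K_3\alpha_n\chi_n-K_2\alpha_n\ge c\alpha_n+K_3\alpha_n\big(\chi_n-\mathbb E[\chi_n|\mathcal F_n]\big).$$
By (15), inequality (7) holds with
$$Z_n:=Z_n'-K_3\alpha_n\big(\chi_n-\mathbb E[\chi_n|\mathcal F_n]\big)\mathbf 1_{\Omega_n}.$$

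*Step 4: the size of $Z_n$.* The last formula defines $Z_n$ on the whole probability space. It is bounded by Remark 1, and $\mathbb E[Z_n|\mathcal F_n]=0$. If $a_n\le1$ and $\lambda_n\le1$, then (10) gives
$$|Y_n|\le6\|y^n\|\le12\min\{1,\alpha_n\|\xi^n\|/\mu\}.$$
The second term of $Z_n$ is at most $K_3\alpha_n$ in absolute value, so (8) follows from (6). In the exact case, $y^n=0$ and $\chi_n$ is $\mathcal F_n$-measurable, so $Z_n=0$. □

We can now prove the convergence theorem.

**Theorem 1.** *Let Assumption 1 and (S) hold. The sequence generated by Algorithm 1 converges strongly to the solution $x^*$ of **BEP***

*(i) in the exact case, for every choice of the subgradients;*

*(ii) almost surely, if (U) and (SU) hold;*

*(iii) almost surely, if (D) and (SD) hold.*

**Proof.** In case (i), we regard a given trajectory as a process on a one-point probability space. Condition (U) holds in all three cases.

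*Step 1: condition (3) holds in cases (ii) and (iii).* For $u,t\ge0$ we have
$$\min\{1,\alpha_n^2u^2\}\le\alpha_n^2t^2+\alpha_nu\mathbf 1_{\{u>t\}}.$$
Hence $\nu_n/\alpha_n\le\alpha_n(1+t^2)+\omega(t)$ for every $t$, and so $\nu_n/\alpha_n\to0$. In case (ii), this and (SU) give (3).

In case (iii), choose $\gamma>0$ with $\lambda_n\log(n\alpha_n)\le\gamma/2$ for all $n$. Then $e^{-\gamma/\lambda_n}\le\min\{1,(n\alpha_n)^{-2}\}$, and (D) yields
$$\nu_ne^{-\gamma/\lambda_n}\le n^{-2}+\mathbb E\min\{1,\zeta^2/n^2\}.$$
As in the truncation proof of the strong law of large numbers, $\sum_n\min\{1,\zeta^2/n^2\}\le2\zeta$. Thus (3) holds again.

Now fix $\varepsilon\in(0,1/3)$, and take $c$, $n_0$ and $Z_n$ from Lemma 6.

*Step 2: almost surely, $a_n<\varepsilon$ infinitely often.* For $k\ge n_0$, let $\tau:=\inf\{n\ge k:a_n<\varepsilon\}$. Multiply (7) by $\mathbf 1_{\{\tau>n\}}$, sum, and take expectations. For $l>k$, this gives
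$$0\le\mathbb Ea_{\min\{l,\tau\}}\le\mathbb Ea_k-c\,\mathbb P(\tau=\infty)\sum_{n=k}^{l-1}\alpha_n\lambda_n.$$
By (S), $\mathbb P(\tau=\infty)=0$. Since $k$ was arbitrary, the claim follows.

*Step 3: almost surely, $a_n\le3\varepsilon$ for all large $n$.* Put $\widetilde Z_n:=Z_n\mathbf 1_{\{a_n\le1\}}$ for $n\ge n_0$, and $\widetilde Z_n:=0$ otherwise. For almost every outcome there is $k_0\ge n_0$ such that
$$\sum_{n=k}^l\lambda_n(\widetilde Z_n-c\alpha_n)\le\varepsilon\qquad\text{for all }l\ge k\ge k_0.\tag{16}$$
This is trivial in case (i). In the other cases it follows from Step 1, (8) and Lemma 3. By Step 2, we can enlarge $k_0$ so that $a_{k_0}<\varepsilon$ and $3\lambda_n\le\varepsilon$ for $n\ge k_0$.

Suppose that there is a first index $l>k_0$ with $a_l>3\varepsilon$. Let $k\in[k_0,l)$ be the last index with $a_k<\varepsilon$. Then
$$a_{k+1}\le(\sqrt\varepsilon+\lambda_k)^2\le2\varepsilon,$$
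so $l\ge k+2$. For $k<n<l$ we have $\varepsilon\le a_n\le3\varepsilon<1$. Summing (7) over these indices and using (16), we get $a_l\le a_{k+1}+\varepsilon\le3\varepsilon$, a contradiction.

Letting $\varepsilon$ run through a sequence tending to zero proves that $a_n\to0$ almost surely. □

**Remark 3.** Part (i) contains [9] (Theorem 1) and removes its boundedness and square-summability assumptions. Moreover, $e^{-1/\lambda}\le2\lambda^2$ for $\lambda>0$. Hence every pair of sequences admitted in [9] satisfies (SU), and by part (ii) it remains valid with sampled sweeps and unbiased errors of class (U).

**Remark 4.** Let $A_n:=\alpha_1+\dots+\alpha_n$. If $\{\lambda_n\}$ is nonincreasing, then (SU) is equivalent to
$$\sup_{n\ge1}\lambda_n\log A_n<\infty.\tag{17}$$
Indeed, $A_ne^{-\gamma/\lambda_n}\le\sum_{k\le n}\alpha_ke^{-\gamma/\lambda_k}$, so (SU) implies (17). Conversely, (17) gives $e^{-\gamma/\lambda_n}\le A_n^{-2}$ for some $\gamma>0$, and $\sum\alpha_nA_n^{-2}<\infty$.

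## 4. Examples and Necessity of the Conditions

The examples in this section use a single cutter, which is a metric projection. In that case $\sigma_J\equiv1$.

**Theorem 2.** *Let $\mu>0$, and let $\{\alpha_n\}$ and $\{\lambda_n\}$ be positive and nonincreasing.*

*(i) If (S) fails, there are an exact instance in $\mathbb R$ or $\ell^2$ satisfying Assumption 1 and a starting point for which $x^n\not\to x^*$.*

*Next, suppose that (S) holds. Take $\mathcal H=\mathbb R$, $T_1=Id$ and $f(x,y)=x(y-x)$, so that $x^*=0$.*

*(ii) If (SU) fails, there are independent, centered errors satisfying (U) such that $\mathbb P(x^n\to0)=0$ for every $x^1$.*

*(iii) If (SD) fails, the same conclusion holds for some i.i.d., centered, integrable errors.*

**Proof of (i).** We consider three cases.

**Case I: $\sum\alpha_n\lambda_n<\infty$.** In $\mathbb R$, take $T_1=Id$ and $f(x,y)=\rho x(y-x)$, where $0<\rho\alpha_1\lambda_1\le\mu/2$. Starting from $x^1=1$, we have
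$$x^n\ge\prod_{k=1}^\infty(1-\rho\alpha_k\lambda_k/\mu)>0=x^*.$$

**Case II: $\sum\alpha_n\lambda_n=\infty$ and $\alpha_n\to\alpha>0$.** In $\mathbb R$, take $T_1=0$ and $f(x,y)=(x-1)(y-x)$, so that $x^*=0$. If $x^n\to0$, then $d^n\to-\alpha$. Hence $x^{n+1}-x^n$ is eventually at least a fixed positive multiple of $\lambda_n$. Since $\sum\lambda_n=\infty$, this is a contradiction.

**Case III: $\lambda_n\to\lambda>0$.** The numbers
$$t_n:=\frac{\lambda^2}2+\sum_{k=0}^\infty(-1)^k(\lambda_{n+k}^2-\lambda^2)$$
satisfy $t_n+t_{n+1}=\lambda_n^2$ and $\lambda^2/2\le t_n\le\lambda_1^2$. Let $\{u_n\}$ be the standard basis of $\ell^2$, and put $p^n:=\sqrt{t_n}\,u_n$. Then $\|p^n-p^{n+1}\|=\lambda_n$. Choose $M_n\ge n+2$ with $\alpha_nM_n\lambda_n\ge\mu$, and define
$$c^n:=(M_n-1)p^n-M_np^{n+1},\qquad\varphi(x):=\sum_{n=1}^\infty\max\Big\{0,\langle c^n,x\rangle-\frac{M_nt_n}2\Big\}.$$
For $y=(y_n)\in\ell^2$ we have $\langle c^n,y\rangle\le M_n\lambda_1(|y_n|+|y_{n+1}|)$. Hence only finitely many terms are nonzero on any ball of radius $\lambda^2/(16\lambda_1)$, and $\varphi$ is finite, convex and continuous.

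Take $T_1=Id$ and
$$f(x,y):=\langle x,y-x\rangle+\varphi(y)-\varphi(x).\tag{18}$$
Assumption 1 holds with $\rho=1$ and $x^*=0$. At $p^n$, the $n$th affine expression in $\varphi$ is positive and all the others are negative. Thus
$$\partial_2f(p^n,p^n)=\{M_n(p^n-p^{n+1})\}.$$
If $x^n=p^n$, then $\|d^n\|=\alpha_nM_n\lambda_n\ge\mu$, and so $x^{n+1}=p^{n+1}$. Starting from $p^1$, we obtain $\|x^n\|\ge\lambda/\sqrt2$ for every $n$. □

**Proof of (ii) and (iii).** We take $\xi^n:=\mathbb E\zeta_n-\zeta_n$, where the variables $\zeta_n\ge0$ are independent and $\mathbb E\zeta_n\le\mu/8$. Their laws are chosen in Step 3. Fix $n_1$ with $\alpha_{n_1},\lambda_{n_1}\le1$.

*Step 1: a pattern that prevents convergence.* Call $n\ge n_1$ a *hit* if $\alpha_n\zeta_n\ge2\mu$. Suppose that $n\ge n_1$ and $|x^n|\le\mu/8$. Then $d^n\le\alpha_n\mu/4-\alpha_n\zeta_n$. Hence
$$x^{n+1}-x^n\ge-\alpha_n\lambda_n/4,\qquad\text{and}\qquad x^{n+1}-x^n=\lambda_n\ \text{ at a hit}.\tag{19}$$

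Since $\sum\alpha_n=\infty$, we can partition the integers $n\ge n_1$ into consecutive *cells* $\Gamma_i$ with $1\le\sum_{n\in\Gamma_i}\alpha_n\le2$. Let $\ell_i:=\lambda_{\min\Gamma_i}$. A *run* is a string of cells $\Gamma_k,\dots,\Gamma_l$ with $\sum_{i=k}^l\ell_i\ge1$. It is *successful* if each of its cells contains a hit.

If $|x^n|\le\mu/8$ throughout a successful run, then by (19) the iterate increases over the run by at least
$$\sum_{i=k}^l\Big(\ell_{i+1}-\frac{\ell_i}2\Big)\ge\frac12-\ell_k.$$
Since $\ell_k\to0$, the occurrence of infinitely many disjoint successful runs excludes $x^n\to0$.

*Step 2: a criterion for this pattern.* Let $\kappa_j:=2^{-j-6}$. Suppose that $V_j$ are disjoint finite intervals of integers $n\ge n_1$. Put $\Lambda_j:=\lambda_{\max V_j}$ and $s_j:=\sum_{n\in V_j}\alpha_n$, and suppose that
$$\Lambda_j\log s_j\ge\log(12e/\kappa_j^2),\tag{20}$$
$$\mathbb P(n\text{ is a hit})\ge2\kappa_j\alpha_n\qquad(n\in V_j).\tag{21}$$

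The interval $V_j$ contains at least $s_j/2-2$ complete cells. Each contains a hit with probability at least $1-e^{-2\kappa_j}\ge\kappa_j$. Any $\lceil1/\Lambda_j\rceil\le2/\Lambda_j$ consecutive such cells form a run. So $V_j$ contains at least $\Lambda_js_j/4-2$ disjoint runs, each successful with probability at least $\kappa_j^{2/\Lambda_j}$.

By (20) and $\Lambda_je^{1/\Lambda_j}\ge1$, we have $\Lambda_js_j\ge12\kappa_j^{-2/\Lambda_j}$. The success probabilities in $V_j$ therefore sum to at least $1$. Disjoint runs succeed independently. By the second Borel–Cantelli lemma and Step 1, $\mathbb P(x^n\to0)=0$.

*Step 3: the choice of errors.* Suppose that (SU) fails. By Remark 4, $\sup\lambda_n\log A_n=\infty$. Since $A_n\to\infty$, this remains true when $A_n$ is replaced by $A_n-A_k$, $n>k$, for any fixed $k$. We can thus choose successive intervals $V_j$ satisfying (20).

For $n\in V_j$, let $\zeta_n=2\mu/\alpha_n$ with probability $2\kappa_j\alpha_n$, and $\zeta_n=0$ otherwise. Outside these intervals, let $\zeta_n=0$. Then (21) holds, and $\mathbb E\zeta_n=4\mu\kappa_j\le\mu/8$ on $V_j$. Each $\xi^n$ is bounded and $\mathbb E|\xi^n|\to0$, so (U) holds. This proves (ii).

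Suppose now that (SD) fails. Given $k$ with $\lambda_k\log(k\alpha_k)>0$, let $k'$ maximize $n\alpha_n$ over $n\le k$. Then
$$\lambda_{k'}\log(k'\alpha_{k'})\ge\lambda_k\log(k\alpha_k),$$
and $\alpha_{k'}\le\alpha_n\le2\alpha_{k'}$ for $k'/2\le n\le k'$. The sum of $\alpha_n$ over this range is at least $k'\alpha_{k'}/2$. Hence we can choose $k_1<k_2<\cdots$ so that the intervals $V_j:=[k_j/2,k_j]\cap\mathbb N$ are disjoint, lie beyond $n_1$, satisfy (20), and have $\alpha_{k_j}\le\alpha_n\le2\alpha_{k_j}$ for $n\in V_j$. We may also take the numbers $\alpha_{k_j}$ to be distinct.

Let the $\zeta_n$ be i.i.d., equal to $2\mu/\alpha_{k_j}$ with probability $4\kappa_j\alpha_{k_j}$ for each $j\ge1$, and equal to $0$ otherwise. These probabilities sum to at most $1/16$. Moreover, $\mathbb E\zeta_n=8\mu\sum_j\kappa_j=\mu/8$, and (21) holds. This proves (iii). □

Theorems 1 and 2, together with Remark 4, give the following characterization.

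**Corollary 1.** *Let $\{\alpha_n\}$ and $\{\lambda_n\}$ be positive and nonincreasing. For each row of Table 1, Algorithm 1 converges strongly to $x^*$ almost surely, for all Hilbert spaces, starting points and instances of that class satisfying Assumption 1, if and only if the stated condition holds.*

**Table 1.** Necessary and sufficient conditions for nonincreasing parameters.

| Class | Condition |
|---|---|
| Exact case | (S) |
| Errors of class (D) | (S) and $\sup_n\lambda_n\log(n\alpha_n)<\infty$ |
| Errors of class (U) | (S) and $\sup_n\lambda_n\log(\alpha_1+\dots+\alpha_n)<\infty$ |

**Example 1.** The choice $\alpha_n=n^{-a}$, $\lambda_n=n^{-b}$ satisfies all three conditions whenever $a,b>0$ and $a+b\le1$, whereas [9] requires $b>1/2$.

The three conditions are distinct. For $\alpha_n=n^{-a}$ with $0<a<1$ and $\lambda_n=(\log(n+1))^{-b}$, the first holds for every $b>0$, and the other two hold exactly when $b\ge1$. For $\alpha_n=1/n$ and $\lambda_n=(\log\log(n+2))^{-1/2}$, the second holds and the third fails.

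**Example 2.** The diagonal subdifferential of the bifunction (18) is unbounded on the bounded set $\{p^n\}$. This bifunction is therefore excluded in [9]. Theorem 1(i) applies to it with any parameters satisfying (S).

**Example 3.** Condition (U) cannot be replaced by a bound on first moments. For the scalar problem of Theorem 2(ii), take independent errors $\xi^n=1-\zeta_n$, where $\zeta_n=2^n$ with probability $2^{-n}$ and $\zeta_n=0$ otherwise. Then $\mathbb E\xi^n=0$ and $\mathbb E|\xi^n|\le2$. Almost surely, $\xi^n=1$ for all large $n$. From then on, the method is the exact iteration for $(x+1)(y-x)$. Under (S), Theorem 1(i) gives $x^n\to-1\ne x^*$.

**Example 4.** The normalization is essential. In the same scalar problem, replace $\eta_n$ by $\mu$, and take $\alpha_n=n^{-a}$ and $\lambda_n=n^{-b}$ with $a,b>0$ and $a+b<1$. Let the errors be i.i.d., centered and integrable, with $\mathbb E|\xi^1|^{1/(a+b)}=\infty$. By the second Borel–Cantelli lemma, $\alpha_n\lambda_n|\xi^n|\ge1$ infinitely often, so the unnormalized iterates almost surely fail to converge. Algorithm 1 converges almost surely on the same data.

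## 5. Conclusions

We have extended the convergence theorem of [9] to subgradients that may be unbounded on bounded sets and are observed with unbiased, conditionally uniformly integrable errors. The cutters may be sampled from a countable family. Square summability is unnecessary in the exact case and is replaced by logarithmic conditions in the stochastic cases. For nonincreasing parameters, the resulting criteria are necessary and sufficient.

Strong monotonicity and the DC principle are still assumed. Conditions (U) and (D) are uniform in the iterate, so errors that grow with $\|x^n\|$ are not covered. We give no convergence rate, and for non-monotone parameter sequences we prove sufficiency only.

## References

1. Blum, E.; Oettli, W. From optimization and variational inequalities to equilibrium problems. *Math. Student* **1994**, *63*, 123–145.
2. Yamada, I.; Ogura, N. Hybrid steepest descent method for variational inequality problem over the fixed point set of certain quasi-nonexpansive mappings. *Numer. Funct. Anal. Optim.* **2004**, *25*, 619–655.
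3. Cegielski, A.; Reich, S.; Zalas, R. Regular sequences of quasi-nonexpansive operators and their applications. *SIAM J. Optim.* **2018**, *28*, 1508–1532.
4. Cegielski, A.; Gibali, A.; Reich, S.; Zalas, R. An algorithm for solving the variational inequality problem over the fixed point set of a quasi-nonexpansive operator in Euclidean space. *Numer. Funct. Anal. Optim.* **2013**, *34*, 1067–1096.
5. Barros, P.; Guigues, V.; Behling, R.; Santos, L.-R. New operator designs for Halpern iterations with explicit rates under Hölder error bounds. *arXiv* **2026**, arXiv:2601.14451.
6. Díaz Millán, R. A projection-free algorithm for variational inequalities in Hilbert spaces with strong convergence. *arXiv* **2026**, arXiv:2606.17640.
7. Iiduka, H.; Yamada, I. A subgradient-type method for the equilibrium problem over the fixed point set and its applications. *Optimization* **2009**, *58*, 251–261.
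8. Thuy, L.Q.; Hai, T.N. A projected subgradient algorithm for bilevel equilibrium problems and applications. *J. Optim. Theory Appl.* **2017**, *175*, 411–431.
9. Promsinchai, P.; Nimana, N. A subgradient-type extrapolation cyclic method for solving an equilibrium problem over the common fixed-point sets. *Symmetry* **2022**, *14*, 992.
10. Cegielski, A.; Censor, Y. Extrapolation and local acceleration of an iterative process for common fixed point problems. *J. Math. Anal. Appl.* **2012**, *394*, 809–818.
11. Wang, M.; Bertsekas, D.P. Incremental constraint projection methods for variational inequalities. *Math. Program.* **2015**, *150*, 321–363.
12. Iusem, A.N.; Jofré, A.; Thompson, P. Incremental constraint projection methods for monotone stochastic variational inequalities. *Math. Oper. Res.* **2019**, *44*, 236–263.
13. Mai, V.V.; Johansson, M. Stability and convergence of stochastic gradient clipping: Beyond Lipschitz continuity and smoothness. In *Proceedings of the 38th International Conference on Machine Learning*, 2021.
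14. Zhang, J.; Karimireddy, S.P.; Veit, A.; et al. Why are adaptive methods good for attention models? In *Advances in Neural Information Processing Systems 33*, 2020.
15. Sadiev, A.; Danilova, M.; Gorbunov, E.; et al. High-probability bounds for stochastic optimization and variational inequalities: The case of unbounded variance. In *Proceedings of the 40th International Conference on Machine Learning*, 2023.
16. Jakovetić, D.; Bajović, D.; Sahu, A.K.; et al. Nonlinear gradient mappings and stochastic optimization: A general framework with applications to heavy-tail noise. *SIAM J. Optim.* **2023**, *33*, 394–423.
17. Benaïm, M. Dynamics of stochastic approximation algorithms. In *Séminaire de Probabilités XXXIII*; Lecture Notes in Mathematics 1709; Springer: Berlin, Germany, 1999; pp. 1–68.
18. Cegielski, A. *Iterative Methods for Fixed Point Problems in Hilbert Spaces*; Lecture Notes in Mathematics 2057; Springer: Berlin, Germany, 2012.
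19. Bauschke, H.H.; Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed.; Springer: Cham, Switzerland, 2017.
20. Rockafellar, R.T. Local boundedness of nonlinear, monotone operators. *Michigan Math. J.* **1969**, *16*, 397–407.
21. Kushner, H.J.; Clark, D.S. *Stochastic Approximation Methods for Constrained and Unconstrained Systems*; Springer: New York, NY, USA, 1978.
22. Freedman, D.A. On tail probabilities for martingales. *Ann. Probab.* **1975**, *3*, 100–118.
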